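# DIFFERENTIABILITY WITH RESPECT TO THE TARGET IN STATE-CONSTRAINED SPARSE CONTROL OF THE POISSON EQUATION: A SIGN CONDITION AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of a tracking problem for the Poisson equation, in dimension two or three, depends on the target $y_d$. The state is subject to $|y|\le\gamma$, the control is unrestricted, and the cost contains a Tikhonov term and possibly an $L^1$ term. Assume that, near the active set, the target lies beyond the active bound by a positive margin. We prove that the optimal control is then Bouligand differentiable with respect to the target, with no hypothesis on the geometry of the active set or on complementarity. The derivative solves a quadratic problem on the critical cone with an explicit curvature term. Under strict complementarity it is a Fréchet derivative, and it is strict for bounded perturbations. The margin cannot be dropped. We construct a strictly complementary problem, with $C^\infty$ target, solution and multiplier and with $y_d\ge\gamma$ on the active set, for which a directional derivative does not exist even weakly. Without the $L^1$ term, both results concern an obstacle problem of fourth order.

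2020 *Mathematics Subject Classification.* Primary: 49K40, 49K20; Secondary: 35J86, 31B15.

*Key words and phrases.* Optimal control, pointwise state constraints, sparse controls, sensitivity analysis, biharmonic obstacle problem.

## 1. Introduction.

The subject of this paper is the dependence on $y_d$ of the solution to

$$\text{(P)}\quad \min_{u\in\mathcal U_{ad}} J(u)=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx+\kappa\int_\Omega|u|\,dx,$$

where $y_d\in L^2(\Omega)$, $\nu>0$, $\kappa\ge0$, $\gamma>0$,

$$\mathcal U_{ad}=\{u\in L^2(\Omega): |y_u(x)|\le\gamma\ \ \forall x\in\bar\Omega\},$$

and $y_u$ solves

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. Problem (P) has a unique solution $\bar u$, with state $\bar y$ and active sets

$$K^\pm=\{x\in\Omega:\bar y(x)=\pm\gamma\},\qquad K=K^+\cup K^-.$$

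We write $u^h$ and $y^h$ for the optimal control and state when the target is $y_d+h$. The mapping $h\mapsto u^h$ is Lipschitz continuous; see [15] for stability results of this kind. We ask whether it has directional derivatives.

For control constraints and for the obstacle problem of second order, differentiability follows from the polyhedricity theory of Mignot [20] and Haraux [16]. Written in terms of the state, however, (P) is a variational inequality of fourth order. For $\kappa=0$ it is the two-obstacle problem for the plate operator $\nu\Delta^2+I$. The truncations that give polyhedricity are not available in $H^2$.

The closest result known to us is that of Rao and Sokołowski [21]. They obtain differentiability for the plate if every $H^2$ function vanishing on the support of the multiplier is a limit of functions vanishing near it. This excludes contact along a curve for $n=2$ or a surface for $n=3$, which Casas and Tröltzsch [10] describe as the most frequent situation. Other sensitivity results use a finite structure of the active set; see [3] for ordinary differential equations and [4] for semi-infinite programs. By [11], differentiability is equivalent to second order epi-differentiability of the nonsmooth part of the problem, which still has to be verified or refuted. Projections without directional derivatives exist for specially designed convex sets [18], [23]. To our knowledge, the question was open for (P) with smooth data, even for $\kappa=0$.

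Our only hypothesis is

$$\text{(H)}\quad \exists c>0:\quad y_d\ge\gamma+c\ \text{ a.e. near }K^+\quad\text{and}\quad y_d\le-\gamma-c\ \text{ a.e. near }K^-.$$

For a continuous target, (H) means that $\pm y_d>\gamma$ on $K^\pm$. It holds for every target with $\operatorname{ess\,inf}y_d>\gamma$; see Corollary 5.2. Under (H) we prove in Theorem 5.1 that

$$\|u^h-\bar u-v_h\|_{L^2(\Omega)}=o(\|h\|_{L^2(\Omega)}),$$

where $v_h$ solves

$$(\mathrm P'_h)\quad \min_{v\in C_{\bar u}}\ \frac12\int_\Omega(z_v-h)^2\,dx+\frac\nu2\int_\Omega v^2\,dx+\frac12\int_\Omega\frac{|\nabla z_v|^2}{|\bar u|}\,d|\bar\mu| .$$

Here $z_v$ is the state of $v$, $\bar\mu$ is a distinguished Lagrange multiplier, and $C_{\bar u}$ is the cone of critical directions of [10]. The active set may have infinitely many components, with or without interior, and $\bar u$ may vanish on it. Under strict complementarity we also obtain strict differentiability for bounded perturbations. In Theorem 6.1 we show that differentiability can fail for $C^\infty$ data if $y_d>\gamma$ on $K^+$ is weakened to $y_d\ge\gamma$ on $K^+$.

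The last integral in $(\mathrm P'_h)$ is a counterpart of the envelope term of semi-infinite optimization [17], [4]. It is meaningful because $\bar u\in H^1_0(\Omega)$ and $|\bar\mu|\in H^{-1}(\Omega)$. This regularity, proved in [9] and, for sparse controls, in [10, Theorem 3.8], is our starting point. Unlike [10], we treat only the Poisson equation. We also leave open the case of a continuous target with $y_d<\gamma$ on $K^+$.

After the preliminaries of §2, we prove in §3 that the optimal controls have a sign in a fixed neighborhood of the active set. This separates the two nonsmooth parts of (P). In §4 we approximate the critical directions by displacements of the optimal state. Differentiability is proved in §5, and the counterexample is given in §6.

## 2. Preliminary results.

We use the Hilbert space $V=\{y\in H^1_0(\Omega):\Delta y\in L^2(\Omega)\}$ with

$$b(y,z)=\int_\Omega(yz+\nu\,\Delta y\,\Delta z)\,dx,\qquad \|y\|_V^2=b(y,y).$$

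It is embedded continuously in $H^2_{loc}(\Omega)$ and compactly in $H^1_0(\Omega)\cap C(\bar\Omega)$. We set

$$\Theta(s)=\frac1\nu\big(\mathrm{Proj}_{[-\kappa,\kappa]}(s)-s\big).$$

**Theorem 2.1.** *A control $u\in\mathcal U_{ad}$ with state $y$ solves* (P) *if and only if there are $\varphi\in L^2(\Omega)$ and a finite Borel measure $\mu$ such that*

$$\int_\Omega\varphi v\,dx=\int_\Omega(y-y_d)z_v\,dx+\int_\Omega z_v\,d\mu\quad\forall v\in L^2(\Omega), \tag{2.1}$$

$$u=\Theta(\varphi), \tag{2.2}$$

$$\operatorname{supp}\mu^\pm\subset\{y=\pm\gamma\}. \tag{2.3}$$

For necessity see [10, Theorem 3.4 and Corollary 3.5] and, if $\kappa=0$, [8]. Sufficiency follows from convexity. Equation (2.1) says that $-\Delta\varphi=y-y_d+\mu$ with zero boundary values.

Consider a second system, marked by primes. By (2.2), $(\varphi'-\varphi)(u'-u)\le-\nu(u'-u)^2$. Taking $v=u'-u$ in (2.1), we get

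$$\|y'-y\|_V^2+\int_\Omega(y'-y)\,d\mu'+\int_\Omega(y-y')\,d\mu\le\int_\Omega(y_d'-y_d)(y'-y)\,dx. \tag{2.4}$$

Both integrals on the left are nonnegative, so

$$\|y'-y\|_V\le C\|y_d'-y_d\|_{H^{-1}(\Omega)}. \tag{2.5}$$

We next recall some potential theory; see [1], [12], [19]. A set is *polar* if its $H^1$ capacity is zero, and "q.e." means outside a polar set. Functions in $H^1$ are identified with their Lebesgue values, which exist q.e. A sequence converging in $H^1$ has a subsequence converging q.e. A nonnegative measure in $H^{-1}(\Omega)$ vanishes on polar sets and acts on $H_0^1(\Omega)$ by integration.

Let $E(x)=1/|x|$ if $n=3$, and $E(x)=\log(3\operatorname{diam}\Omega/|x|)$ if $n=2$. For a measure $m\ge0$ with compact support in $\Omega$ and $M\ge0$, Frostman's maximum principle states that

$$E*m\le M\ \text{ on }\operatorname{supp}m\quad\Longrightarrow\quad E*m\le M\ \text{ in }\mathbb R^n. \tag{2.6}$$

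In this case $m\in H^{-1}(\Omega)$, $E*m\in H^1_{loc}(\mathbb R^n)$, and every point is a Lebesgue point of $E*m$.

We denote by $T(A,x)$ the contingent cone of a set $A\subset\mathbb R^n$ at $x\in A$.

**Lemma 2.2.** *The following statements hold.*

1. *A function $z\in H^2_{loc}$ is differentiable q.e., and its classical gradient agrees q.e. with the Lebesgue value of $\nabla z$.*
2. *The points $x\in A$ at which $T(A,x)$ lies in a subspace of dimension $n-2$ form a polar set.*

*Proof.* Sets of $\sigma$-finite $\mathcal H^{n-2}$ measure are polar. Hence quasi every $x$ is a Lebesgue point of $\nabla z$ with $r^{2-n}\int_{B_r(x)}|D^2z|^2\to0$; see [12, §2.4.3, §4.7, §4.8]. Let $l_r$ be the linear function whose gradient is the mean of $\nabla z$ over $B_r(x)$. The Sobolev and Poincaré inequalities give

$$\operatorname{osc}_{B_r(x)}(z-l_r)\le Cr^{2-n/2}\|D^2z\|_{L^2(B_r(x))}=o(r),$$

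which proves 1.

For $n=2$, the points in 2 are isolated in $A$, hence countable in number. For $n=3$, each such point $x$ admits integers $i,j$ such that $|\tilde x-x|\le2|\tilde x_i-x_i|$ for all $\tilde x\in A\cap B_{1/j}(x)$. The points with the same $(i,j)$ lie locally on a Lipschitz curve. □

The last tool is Hedberg's spectral synthesis theorem [1, Theorem 9.1.3], stated for $n\le3$.

**Theorem 2.3.** *Let $F\subset\mathbb R^n$ be compact and let $z\in H^2(\mathbb R^n)$ satisfy $z=0$ on $F$ and $\nabla z=0$ q.e. on $F$. For every $\tau>0$ and every compact set $L$ disjoint from $F$, there is $\omega\in C_c^\infty(\mathbb R^n\setminus F)$ with $0\le\omega\le1$, $\omega=1$ on $L$, and $\|z-\omega z\|_{H^2(\mathbb R^n)}<\tau$.*

## 3. The optimal control near the active set.

Throughout §3–§5 we assume (H). If $\kappa>0$ and $K$ has interior points, the multiplier need not be unique. The next theorem selects one.

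**Theorem 3.1.** *There exist $\varepsilon_0>0$, disjoint open sets $N^\pm\Subset\Omega$, and a compact set $K_0\subset N:=N^+\cup N^-$ with the following properties. If $\|h\|_{L^\infty(\Omega)}\le\varepsilon_0$, then $\{y^h=\pm\gamma\}\subset K_0\cap N^\pm$, and exactly one pair $(\varphi^h,\mu^h)$ satisfies* (2.1)–(2.3) *for the target $y_d+h$ together with*

$$\pm u^h\ge0\quad\text{and}\quad\varphi^h=-\nu u^h\mp\kappa\quad\text{a.e. in }N^\pm. \tag{3.1}$$

*Moreover, $u^h,\varphi^h\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $|\mu^h|\in H^{-1}(\Omega)$.*

*Proof.* We argue at $K^+$. The argument at $K^-$ is symmetric and takes place in a disjoint set. Put $\bar w=\gamma-\bar y$, and fix $\delta\in(0,\gamma/5)$ such that $y_d\ge\gamma+c$ a.e. in $O=\{\bar w<4\delta\}$. Let $\|h\|_{L^\infty(\Omega)}\le c/2$ be so small that $|y^h-\bar y|<\delta$. Take any pair $(\varphi,\mu)$ for the target $y_d+h$, and define in $O$

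$$u=u^h,\quad w=\gamma-y^h,\quad p=-\frac{\varphi+\kappa}\nu,\quad m=\frac\mu\nu,\quad f=\frac{y^h-y_d-h}\nu .$$

Then $m\ge0$ is supported in the compact set $\{w=0\}\subset O$. With $c_0=c/(2\nu)$ we have

$$\Delta w=u,\qquad\Delta p=m+f,\qquad f\le-c_0.$$

By (2.2), $u=p$ where $p\ge0$, and $u\le0$ where $p<0$.

*Step 1. The pair can be chosen so that $p\ge0$ on $\{w=0\}$.* Let $P$ be a continuous solution of $\Delta P=f$ in $O$. We take the representative of $p$ for which $p-P$ is subharmonic and upper semicontinuous. The set $\{p<0\}$ is open, and $w\ge0$ is superharmonic there. By the strong minimum principle, $D=\{p<0\}\cap\{w=0\}$ is open. Consequently $p\ge0$ on $\partial D$.

Set $\tilde p=0$ in $D$ and $\tilde p=p$ elsewhere. In $D$ we have $\tilde p-P=\max\{p-P,-P\}$, where $-P$ is subharmonic, and $-P\le p-P$ on $\partial D$. By the gluing lemma [2, §3.2], $\tilde p-P$ is subharmonic in $O$. Thus $\tilde m=\Delta\tilde p-f$ is a nonnegative measure supported in $\{w=0\}$. Since $u=0=\Theta(-\kappa)$ in $D$, the pair corresponding to $(\tilde p,\tilde m)$ again satisfies (2.1)–(2.3). We use this pair and drop the tildes.

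Now $E*m$ is bounded on $\operatorname{supp}m$, hence everywhere by (2.6). As in [10, Theorem 3.8], this gives the asserted regularity.

*Step 2. There is a constant $C$, independent of $h$, such that*

$$p^-\le Cw\quad\text{in }O'=\{\bar w<3\delta\}. \tag{3.2}$$

For $0\le\chi\in C_c^\infty(O)$, test the equation of $p$ with $\chi\min\{p^-/\tau,1\}$, which vanishes on $\operatorname{supp}m$. Letting $\tau\searrow0$ gives $\int\nabla p^-\cdot\nabla\chi\,dx\le0$. So $p^-$ is subharmonic in $O$. By (2.2), its $L^2$ norm is bounded independently of $h$. Hence $p^-\le M$ in $O'$, with $M$ independent of $h$.

The function $g=(p^--Mw/\delta)^+$ vanishes in $O'\cap\{\bar w\ge2\delta\}$, so $g\in H^1_0(O')$. Since $u\le0$ where $g>0$,

$$\int_{O'}|\nabla g|^2\,dx=\int_{O'}\nabla p^-\cdot\nabla g\,dx+\frac M\delta\int_{O'}ug\,dx\le0 .$$

This proves (3.2) a.e. As $p$ is continuous outside $\{w=0\}$ and nonnegative on that set, (3.2) holds everywhere in $O'$ and $p^-$ is continuous there.

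*Step 3. For every $x_0\in K^+$,*

$$\int_{B_r(x_0)\cap\{\bar u\le0\}}\bar w\,dx=o(r^{n+2}). \tag{3.3}$$

Let $\bar p$ correspond to $h=0$. If $\bar p(x_0)=0$, then $\Delta\bar w\le\bar p^+$, and $\bar p^+(x)\to0$ as $x\to x_0$. Since $\bar w(x_0)=0$, the mean of $\bar w\ge 0$ over $B_r(x_0)$ is $o(r^2)$.

If $\bar p(x_0)>0$, then $\{\bar u\le0\}=\{\bar p\le0\}$ has density zero at the Lebesgue point $x_0$. Moreover, $\Delta\bar w$ is bounded, so Harnack's inequality gives $\bar w\le Cr^2$ in $B_r(x_0)$. In both cases (3.3) follows.

*Step 4. Conclusion.* Subharmonicity and (3.2) give, for small $r$,

$$\sup_{B_{r/2}(x_0)}p^-\le Cr^{-n}\int_{B_r(x_0)\cap\{u\le0\}}w\,dx .$$

As $\|h\|_{L^\infty(\Omega)}\to0$, we have $w\to\bar w$ uniformly and $|\{u\le0<\bar u\}|\to0$. By (3.3), we can fix $r$ such that the supremum is smaller than $c_0r^2/(32n)$ for all small $h$.

We now use the nondegeneracy argument of the classical obstacle problem [6]. Suppose that $p(x_1)<0$ for some $x_1\in B_{r/4}(x_0)$. The function $p^--\frac{c_0}{2n}|x-x_1|^2$ is subharmonic in $\{p<0\}\cap B_{r/4}(x_1)$ and nonpositive on the boundary of this set, but it is positive at $x_1$. This is impossible.

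Hence $p\ge0$, and so $u=p$, in $B_{r/4}(x_0)$. Finitely many of these balls cover $K^+$, and we let $N^+$ be their union. The set $K_0$ exists by (2.5), after reducing $\varepsilon_0$. Finally, (3.1) and (2.1) determine $\mu^h$, and then $\varphi^h$. □

From now on we use only these multipliers. Let $\sigma=\pm1$ in $N^\pm$, and define in $N$

$$w=\gamma-\sigma y^h,\qquad U=|u^h|,\qquad m=\frac{|\mu^h|}\nu,\qquad f=\frac{\sigma(y^h-y_d-h)}\nu .$$

Then

$$w\ge0,\qquad\Delta w=U\ge0,\qquad\Delta U=m+f,\qquad f\le-c_0,\qquad\operatorname{supp}m\subset\{w=0\}. \tag{3.4}$$

A bar indicates $h=0$, and an index $k$ indicates $h=h_k$. We write $S=\operatorname{supp}\bar\mu$.

The $H^3$ and $W^{2,\infty}$ bounds in the next lemma go back to Frehse [13], [14]; see also [7].

**Lemma 3.2.** *Let $N'\Subset N$ be open. With constants independent of $h$, the function $w$ is bounded in $W^{2,\infty}(N')\cap H^3(N')$, and*

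$$\int g^2|D^3w|^2\,dx+\int g^2\,dm\le C\|g\|^2_{H^1(N')}\quad\forall g\in H^1_0(N'). \tag{3.5}$$

*At every $x\in N$, $w$ has a second order Taylor expansion with a Hessian $H(x)$. We have $H=D^2w$ and $\operatorname{tr}H=U$ q.e., and $H\ge0$ on $\{w=0\}$.*

*Proof.* Let $\Phi(x)=|x|^2\log|x|/(8\pi)$ if $n=2$, and $\Phi(x)=-|x|/(8\pi)$ if $n=3$. This is the fundamental solution of $\Delta^2$. Testing (3.4) with a cutoff equal to one on $K_0$ bounds $m(N)$. Hence $w_0=w-\Phi*m$, which solves $\Delta^2w_0=f$, is bounded in $H^4_{loc}(N)\subset C^2(N)$.

Up to an additive constant, $\Delta\Phi$ is a negative multiple of $E$. Thus $U\ge0$ implies $E*m\le C$ in $N'$. For $0<|x|\le\operatorname{diam}\Omega$ and small $e$,

$$|D^2\Phi(x)|\le CE(x),\qquad|\Phi(x+e)-\Phi(x)-\nabla\Phi(x)\cdot e|\le C|e|^2E(x).$$

The second estimate follows from the first if $|e|\le|x|/2$, and by estimating each term otherwise. The first one bounds $D^2w$. By dominated convergence, the second one gives the Taylor expansion with

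$$H=D^2\Phi*m+D^2w_0\quad\text{everywhere in }N. \tag{3.6}$$

Mollifying this expansion shows that $H(x)$ is the Lebesgue value of $D^2w$ whenever the latter exists. At a zero of $w$ we have $H\ge0$, because $w\ge0$.

It suffices to prove (3.5) for $g\in C_c^\infty(N')$. Testing $\Delta U=m+f$ with $g^2U$ yields

$$\int g^2|\nabla U|^2\,dx\le4\int U^2|\nabla g|^2\,dx+2\int|f|Ug^2\,dx\le C\|g\|_{H^1}^2 .$$

This implies the $H^3$ bound. Testing with $g^2$ then bounds $\int g^2\,dm$. Finally, the bounded function $a=\partial_{ij}w$ satisfies

$$\int\nabla a\cdot\nabla(g^2a)\,dx=\int\partial_iU\,\partial_j(g^2a)\,dx .$$

Young's inequality gives $\int g^2|\nabla a|^2\le C\int(g^2|\nabla U|^2+|\nabla g|^2)$. □

Part 2 of the next lemma adapts an idea used by Caffarelli and Friedman [7] in the plane.

**Lemma 3.3.** *Let $\|h_k\|_{L^\infty(\Omega)}\to0$.*

1. *We have $\operatorname{rank}\bar H\le1$ q.e. on $K$. If $z\in V$ vanishes on $S$, then $\bar H\nabla z=\bar U\nabla z$ q.e. on $S$.*
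2. *If $x_0\in K$, $\operatorname{rank}\bar H(x_0)\le1$ and $x_k\to x_0$, then $H_k(x_k)\to\bar H(x_0)$. In particular, $\bar H$ is continuous at $x_0$.*
3. *We have $w_k\to\bar w$ in $H^3_{loc}(N)$ and $m_k\to\bar m$ in $H^{-1}(\Omega)$, both strongly.*

*Proof of 1.* The Taylor expansion and $\bar H\ge0$ give $T(K,x)\subset\ker\bar H(x)$. At points of $S$ where $z$ is differentiable, $T(S,x)\subset\ker\bar H(x)\cap\nabla z(x)^\perp$. By Lemma 2.2, these subspaces have dimension at least $n-1$ q.e. This proves the bound on the rank. It also shows that, q.e. on $S$, either $\bar H=0$ or $\nabla z$ belongs to the one-dimensional range of $\bar H$. The identity follows.

*Proof of 2.* Let $\operatorname{tr}'$ be the trace over an $(n-1)$-dimensional subspace of $\ker\bar H(x_0)$. Direct differentiation shows that $\operatorname{tr}'D^2\Phi\le-c_1E$ near the origin, with $c_1>0$.

Let $\chi_r\in C_c^\infty(B_r(x_0))$ satisfy $0\le\chi_r\le1$ and $\chi_r=1$ in $B_{r/2}(x_0)$. Put

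$$R_k^r=H_k-D^2\Phi*(\chi_rm_k),\qquad\bar R^r=\bar H-D^2\Phi*(\chi_r\bar m).$$

By (2.5), $m_k\to\bar m$ weakly as measures, and the corresponding functions $w_0$ converge in $H^4_{loc}(N)$. So (3.6) shows that $R^r_k\to\bar R^r$ locally uniformly in $B_{r/2}(x_0)$, where $\bar R^r$ is continuous.

Fix $\tau>0$. Since $E*\bar m(x_0)<\infty$, we have $|\bar R^r(x_0)-\bar H(x_0)|\le\tau$ for all small $r$. Fix such an $r$. There is $\rho<r/2$ such that $|R_k^r-\bar H(x_0)|\le2\tau$ in $B_\rho(x_0)$ for large $k$. On $\operatorname{supp}(\chi_\rho m_k)$ we obtain

$$0\le\operatorname{tr}'H_k\le C\tau-c_1E*(\chi_\rho m_k).$$

By (2.6), $E*(\chi_\rho m_k)\le C\tau$ everywhere. Therefore $|H_k(x_k)-R_k^\rho(x_k)|\le C\tau$. As $R_k^\rho(x_k)\to\bar R^\rho(x_0)$, we conclude that $\limsup_k|H_k(x_k)-\bar H(x_0)|\le C\tau$. Continuity is the case $h_k=0$.

*Proof of 3.* We use the representatives $U_k=\operatorname{tr}H_k$ and $\bar U=\operatorname{tr}\bar H$. Let $e_j$ be the upper semicontinuous envelope of $\sup_{k\ge j}|U_k-\bar U|$ on $K_0$. These functions are uniformly bounded. By 1 and 2, they decrease to zero $\bar m$-a.e. Hence

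$$\limsup_{k\to\infty}\int|U_k-\bar U|\,d(m_k+\bar m)\le2\lim_{j\to\infty}\int e_j\,d\bar m=0 .$$

Now test the equation of $U_k-\bar U$ with $\chi^2(U_k-\bar U)$, where $\chi\in C_c^\infty(N)$. Since $U_k\to\bar U$ and $f_k\to\bar f$ in $L^2(N)$, we get $U_k\to\bar U$ in $H^1_{loc}(N)$. Both assertions follow from (3.4). □

## 4. Approximation of the critical directions.

The cone $C_{\bar u}$ consists of the functions $v\in L^2(\Omega)$ such that $z=z_v$ satisfies

$$\sigma z\le0\ \text{ on }K,\qquad z=0\ \text{ on }S, \tag{4.1}$$

and, if $\kappa>0$,

$$v=0\ \text{ a.e. in }\{|\bar\varphi|<\kappa\},\qquad\bar\varphi v\le0\ \text{ a.e. in }\{|\bar\varphi|=\kappa\}. \tag{4.2}$$

This is the pointwise form of [10, (4.9)–(4.11)].

Within $N$, condition (4.2) follows from (4.1). Indeed, $\bar U\ge0$ is strictly superharmonic in $N\setminus S$, hence positive there. So $|\bar\varphi|=\kappa+\nu\bar U>\kappa$ in $N\setminus S$. On the other hand, $z_v=0$ on $S$ implies $v=0$ a.e. in $S$.

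For $z\in V$ we define

$$Q(z)=\int_S\frac{|\nabla z|^2}{\bar U}\,d|\bar\mu|\in[0,\infty],$$

with $0/0=0$ and $s/0=\infty$ for $s>0$. The associated bilinear form on $\{Q<\infty\}$ is denoted by $Q(z,\phi)$.

Let $\mathcal R$ be the convex cone of all functions

$$\phi=\nabla\bar y\cdot\xi+\zeta, \tag{4.3}$$

where $\xi\in C_c^\infty(N)^n$, and where $\zeta\in V$ vanishes near $S$ and satisfies $\sigma\zeta\le0$ on $K$. Such a function satisfies (4.1), and $\nabla\phi=-\sigma\bar H\xi$ q.e. on $S$. Hence $Q(\phi)<\infty$. If $z$ satisfies (4.1) and $Q(z)<\infty$, then Lemma 3.3-1 gives

$$Q(z,\phi)=-\int_\Omega\nabla z\cdot\xi\,d\bar\mu. \tag{4.4}$$

**Theorem 4.1.** *Let $z\in V$ satisfy* (4.1) *and $Q(z)<\infty$. Then there are $\phi_j\in\mathcal R$ such that $\phi_j-z$ has compact support in $N$ and*

$$\|\phi_j-z\|_V+Q(\phi_j-z)\to0 .$$

*Proof.* *Step 1. $\nabla z=0$ q.e. on $S\cap\{\bar U=0\}$.* We use a logarithmic test function, as in the strong maximum principle of [5]. Fix $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$ and $\chi=1$ near $K$, and set $g=\chi\min\{|\nabla z|,1\}$. Testing $\Delta\bar U=\bar m+\bar f$ with $g^2/(\bar U+\tau)$, $\tau>0$, we get

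$$\frac12\int\frac{g^2|\nabla\bar U|^2}{(\bar U+\tau)^2}\,dx+c_0\int\frac{g^2}{\bar U+\tau}\,dx\le\frac{Q(z)}\nu+2\int|\nabla g|^2\,dx .$$

Hence $g_\tau=\tau g/(\bar U+\tau)$ is bounded in $H^1_0(N)$ and tends to zero in $L^2(N)$ as $\tau\searrow0$. By Mazur's lemma, a sequence of convex combinations of the $g_\tau$ tends to zero in $H^1_0(N)$ and q.e. Each of these combinations equals $g$ q.e. on $\{\bar U=0\}$. The claim follows.

*Step 2. Removal of the degenerate points.* Call $x_0\in S$ *regular* if there is a unit vector $e$ such that $\bar He\cdot e$ is bounded below by a positive constant near $x_0$. The remaining points of $S$ form a compact set $F$. By Lemma 3.3-2, every point of $S$ where $\bar H$ has rank one is regular. So Lemma 3.3-1 gives $\bar U=0$ q.e. on $F$, and Step 1 gives $\nabla z=0$ q.e. on $F$.

Apply Theorem 2.3 to $\chi z$, with $L=\{x\in\bar\Omega:\operatorname{dist}(x,F)\ge1/j\}$ and $\tau=1/j$. We obtain functions $\omega_jz$ that vanish near $F$, satisfy (4.1), and converge to $z$ in $V$. For large $j$, they agree with $z$ outside a compact subset of $N$. Since $z=0$ on $S$, dominated convergence yields

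$$Q(z-\omega_jz)=\int_S(1-\omega_j)^2\frac{|\nabla z|^2}{\bar U}\,d|\bar\mu|\to\int_F\frac{|\nabla z|^2}{\bar U}\,d|\bar\mu|=0 .$$

We may therefore assume that all points of $S\cap\operatorname{supp}z$ are regular. By a nonnegative partition of unity, $z$ is the sum of a function that vanishes near $S$, and so belongs to $\mathcal R$, and of finitely many functions supported in prescribed neighborhoods of regular points. It remains to treat one of the latter.

*Step 3. Flattening near a regular point.* After a rotation, $\bar H_{nn}\ge c_2>0$ in a cube $B\Subset N$ centered at the regular point $x_0$. Writing $x=(x',x_n)$, the mapping

$$\Psi(x)=(x',\partial_n\bar w(x))$$

is bi-Lipschitz from $B$ onto an open set, and it sends $K\cap B$ into $\{x_n=0\}$. Let $B'\Subset\Psi(B)$ be a ball centered at $\Psi(x_0)$. We may assume that $z$ has compact support in $W=\Psi^{-1}(B')$.

The entries of $D\Psi$ and $(D\Psi)^{-1}$ are bounded, and their gradients are dominated by $C|D^3\bar w|$. By (3.5), multiplication by these entries is continuous in $H^1_0(B)$. Bi-Lipschitz changes of variables preserve $H^1$, and $\nabla(Z\circ\Psi)=D\Psi^T(\nabla Z\circ\Psi)$. Thus composition with $\Psi$ identifies the compactly supported $H^2$ functions on $B'$ with those on $W$, with equivalent norms.

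Moreover, $\bar U\ge c_2$ q.e. on $K\cap B$. So (3.5) gives $Q(\phi)\le C\|\phi\|_{H^2}^2$ for $\phi$ supported in $W$, and it suffices to approximate $z$ in $H^2$.

*Step 4. Odd and even parts.* Split $Z=z\circ\Psi^{-1}$ into its odd and even parts $Z_o$ and $Z_e$ with respect to $x_n$.

By mollification, $Z_o$ is an $H^2$ limit of functions $x_nG$ with $G\in C_c^\infty(B')$. We have $(x_nG)\circ\Psi=\partial_n\bar w\,(G\circ\Psi)$. The factor $G\circ\Psi$ can be approximated in $H^2$ by elements of $C_c^\infty(W)$, and $H^2(B)$ is an algebra. Hence $Z_o\circ\Psi$ is a limit of functions $\nabla\bar y\cdot\xi$ with $\xi\in C_c^\infty(W)^n$.

The even part agrees with $Z$ on $\{x_n=0\}$. So it vanishes on the compact set $S'=\Psi(S\cap B)\cap\overline{B'}$. At a point $x\in S'$ where $Z_e$ is differentiable, $\partial_nZ_e(x)=0$ and

$$T(S',x)\subset e_n^\perp\cap\nabla Z_e(x)^\perp .$$

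Lemma 2.2 shows that $\nabla Z_e=0$ q.e. on $S'$. By Theorem 2.3, $Z_e\circ\Psi$ is a limit of functions $\zeta=(\omega Z_e)\circ\Psi$ that vanish near $S$. On $K\cap B$ we have $\sigma\zeta=(\omega\circ\Psi)\,\sigma z\le0$. Thus $\zeta\in\mathcal R$. □

## 5. Differentiability of the optimal control.

By Fatou's lemma, $\{z\in V:Q(z)<\infty\}$ is a Hilbert space with the scalar product $b+Q$. The set

$$\mathcal C=\{z_v:v\in C_{\bar u},\ Q(z_v)<\infty\}$$

is a closed convex cone in it. Hence $(\mathrm P'_h)$ has a unique solution $v_h$. Its state is the only $z\in\mathcal C$ with

$$b(z,z)+Q(z)=\int_\Omega hz\,dx,\qquad b(z,\phi)+Q(z,\phi)\ge\int_\Omega h\phi\,dx\quad\forall\phi\in\mathcal C. \tag{5.1}$$

The mapping $h\mapsto v_h$ is positively homogeneous, and it is Lipschitz for the $H^{-1}(\Omega)$ norm of $h$.

We say that *strict complementarity* holds if

$$\operatorname{supp}\bar\mu=K\quad\text{and, when }\kappa>0,\quad\big|\{|\bar\varphi|=\kappa\}\setminus K\big|=0. \tag{5.2}$$

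In this case $\mathcal C$ is a subspace and $v_h$ is linear in $h$.

**Theorem 5.1.** *Under* (H), *the following statements hold.*

1. *As $h\to0$ in $L^2(\Omega)$,*
$$\|u^h-\bar u-v_h\|_{L^2(\Omega)}=o(\|h\|_{L^2(\Omega)}).$$
2. *If* (5.2) *also holds, then $h\mapsto u^h$ is Fréchet differentiable at $0$ in $L^2(\Omega)$. Moreover, as $h,h'\to0$ in $L^\infty(\Omega)$,*
$$\|u^{h'}-u^h-v_{h'-h}\|_{L^2(\Omega)}=o(\|h'-h\|_{L^2(\Omega)}).$$

*Proof.* Let $h_k,h_k'\to0$ in $L^\infty(\Omega)$ and $t_k\searrow0$ be such that $g_k=(h_k'-h_k)/t_k\rightharpoonup g$ in $L^2(\Omega)$. Assume that

$$\text{(I)}\ \ h_k=0\ \text{ for all }k,\qquad\text{or}\qquad\text{(II)}\ \ \text{(5.2) holds}.$$

We mark the quantities belonging to $h_k'$ by a prime, and set

$$(v_k,z_k,\psi_k,\eta_k)=\frac1{t_k}(u_k'-u_k,\ y_k'-y_k,\ \varphi_k'-\varphi_k,\ \mu_k'-\mu_k).$$

We will prove that $v_k\to v_g$ strongly in $L^2(\Omega)$. As the limit is unique, we may pass to subsequences. By (2.5), we can assume that $v_k\rightharpoonup v$ in $L^2(\Omega)$. Then $z_k\to z=z_v$ weakly in $V$ and strongly in $H^1_0(\Omega)\cap C(\bar\Omega)$. Inequality (2.4) becomes

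$$\|z_k\|_V^2+\frac1{t_k^2}\int w_k'\,d|\mu_k|+\frac1{t_k^2}\int w_k\,d|\mu_k'|\le\int_\Omega g_kz_k\,dx. \tag{5.3}$$

*Step 1. The adjoint states.* By (3.1), $\psi_k=-\nu v_k$ is bounded in $L^2(N)$. Outside $K_0$ we have $-\Delta\psi_k=z_k-g_k$, so $\psi_k$ is bounded in $H^2_{loc}(N\setminus K_0)$. If $\chi\in C_c^\infty(N)$ equals one near $K_0$, it follows that $(1-\chi)\psi_k$ is bounded in $V$.

We may thus assume that $\psi_k\to\psi$ weakly in $L^2(\Omega)$ and uniformly in $\Omega\setminus N$. The same argument gives $\varphi_k\to\bar\varphi$ uniformly in $\Omega\setminus N$. In both cases (I) and (II), (2.2) yields

$$v=\Theta'(\bar\varphi;\psi)\quad\text{a.e. in }\Omega\setminus N.$$

Explicitly, $\nu v=-\psi$ if $\kappa=0$ or $|\bar\varphi|>\kappa$, and $v=0$ if $|\bar\varphi|<\kappa$. For $\kappa>0$, we have $\nu v=-\psi^+$ where $\bar\varphi=\kappa$, and $\nu v=\psi^-$ where $\bar\varphi=-\kappa$. Hence, for $\kappa>0$, $v$ satisfies (4.2) in $\Omega\setminus N$. In all cases $r=\psi+\nu v$ satisfies

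$$r=0\ \text{ in }N,\qquad r\hat v\ge0\ \text{ in }\Omega\quad\forall\hat v\in C_{\bar u}. \tag{5.4}$$

With $r_k=\psi_k+\nu v_k\rightharpoonup r$, the difference of the equations (2.1) reads

$$b(z_k,\phi)+\int_\Omega\phi\,d\eta_k=\int_\Omega g_k\phi\,dx-\int_\Omega r_k\Delta\phi\,dx\quad\forall\phi\in V. \tag{5.5}$$

*Step 2. $v\in C_{\bar u}$.* On $\operatorname{supp}\mu_k$ we have $w_k'=t_k|z_k|$. By (5.3), $\int|z_k|\,d|\mu_k|\le Ct_k$, and so $z=0$ on $S$. In case (I), feasibility gives $\sigma z_k\le0$ on $K$. In case (II), $K=S$. Thus (4.1) holds, and Step 1 completes the claim.

*Step 3. $z\in\mathcal C$, and*

$$\limsup_{k\to\infty}\|z_k\|_V^2+Q(z)\le\int_\Omega gz\,dx. \tag{5.6}$$

Fix $\xi\in C_c^\infty(N)^n$, and let $k$ be large. At $x\in\operatorname{supp}\mu_k$ we have $w_k(x)=0$ and $\nabla w_k(x)=0$. Since $w_k'=w_k-t_k\sigma z_k\ge0$,

$$\frac{w_k'(x)}{t_k^2}\ge\frac{w_k'(x)-w_k'(x+t_k\xi(x))}{t_k^2}=\sigma A_k(x)-B_k(x).$$

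Here $A_k$ and $B_k$ are the continuous functions

$$A_k=\frac{z_k(\cdot+t_k\xi)-z_k}{t_k}=\int_0^1\nabla z_k(\cdot+st_k\xi)\cdot\xi\,ds,$$

$$B_k=\frac{w_k(\cdot+t_k\xi)-w_k-t_k\nabla w_k\cdot\xi}{t_k^2}=\int_0^1(1-s)\,D^2w_k(\cdot+st_k\xi)\,\xi\cdot\xi\,ds .$$

The integral formulas hold a.e. They show that $A_k$ and $B_k$ are bounded in $H^1_0(N)$ and converge in $L^2(N)$, hence weakly in $H^1_0(N)$, to $\nabla z\cdot\xi$ and $\frac12\bar H\xi\cdot\xi$.

By Lemma 3.3-3, $|\mu_k|\to|\bar\mu|$ strongly in $H^{-1}(\Omega)$. Using $\bar H\xi\cdot\xi\le\bar U|\xi|^2$ q.e. on $K$, we obtain

$$\liminf_{k\to\infty}\frac1{t_k^2}\int w_k'\,d|\mu_k|\ge\int\Big(\sigma\nabla z\cdot\xi-\frac12\bar U|\xi|^2\Big)\,d|\bar\mu| .$$

By (3.5), $\nabla z\in L^2(|\bar\mu|)^n$, so the inequality extends by density to all $\xi\in L^2(|\bar\mu|)^n$. Taking $\xi=\sigma\nabla z/(\bar U+\tau)$ and letting $\tau\searrow0$ gives the lower bound $\frac12Q(z)$.

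Exchanging $h_k$ and $h_k'$ gives the same bound for the other integral on the left of (5.3). This proves (5.6), and in particular $Q(z)<\infty$.

*Step 4. The variational inequality.* Let $\phi=\nabla\bar y\cdot\xi+\zeta\in\mathcal R$. We insert $\phi_k=\nabla y_k\cdot\xi+\zeta$ in (5.5). By Lemma 3.3-3, $\phi_k\to\phi$ strongly in $V$. The gradient of an optimal state vanishes on the support of its multiplier. Together with Lemma 3.3-3 and (4.4), this gives

$$\int\nabla y_k\cdot\xi\,d\eta_k=-\int\nabla z_k\cdot\xi\,d\mu_k'\longrightarrow-\int\nabla z\cdot\xi\,d\bar\mu=Q(z,\phi).$$

Next we show that $\limsup_k\int\zeta\,d\eta_k\le0$. The supports of $\mu_k$ and $\mu_k'$ eventually lie in any neighborhood of $K$. In case (II), the integral therefore vanishes for large $k$.

In case (I), choose $0\le\chi\in C_c^\infty(N\setminus S)$ equal to one near $K\cap\operatorname{supp}\zeta$. For every $\tau>0$ we have $\sigma\zeta\le\tau\chi$ near $K$. Thus, for large $k$,

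$$\int\zeta\,d\eta_k=\frac1{t_k}\int\sigma\zeta\,d|\mu_k'|\le\tau\int\sigma\chi\,d\eta_k\le C\tau,$$

where the last bound comes from (5.5).

Passing to the limit in (5.5), we get

$$b(z,\phi)+Q(z,\phi)\ge\int_\Omega g\phi\,dx-\int_\Omega r\Delta\phi\,dx\quad\forall\phi\in\mathcal R.$$

Theorem 4.1 extends this inequality to $\mathcal C$. By (5.4),

$$b(z,\phi)+Q(z,\phi)\ge\int_\Omega g\phi\,dx\quad\forall\phi\in\mathcal C. \tag{5.7}$$

*Step 5. Conclusion.* Take $\phi=z$ in (5.7) and compare with (5.6). We find $\limsup_k\|z_k\|_V\le\|z\|_V$, so $z_k\to z$ strongly in $V$. We also find that (5.1) holds with $h=g$. Hence $v_k\to v_g$ strongly.

Case (I), with $h_k'=t_kg$, shows that $(u^{tg}-\bar u)/t\to v_g$ for every $g\in L^\infty(\Omega)$. The difference quotients and $v_g$ are Lipschitz in $g$ for the $H^{-1}(\Omega)$ norm, uniformly in $t$. In this norm the unit ball of $L^2(\Omega)$ is compact, and its bounded elements are dense in it. The convergence is therefore uniform on that ball, which is assertion 1.

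For assertion 2, take any sequences $h_k\ne h_k'$ tending to zero in $L^\infty(\Omega)$, and put $t_k=\|h_k'-h_k\|_{L^2(\Omega)}$. Along a subsequence, $g_k\rightharpoonup g$ in $L^2(\Omega)$, hence $v_{g_k}\to v_g$. Case (II) then gives $v_k-v_{g_k}\to0$. □

In the following situation, (H) can be verified without any knowledge of the solution.

**Corollary 5.2.** *Theorem 5.1 applies to every $y_d\in L^2(\Omega)$ with $\operatorname{ess\,inf}_\Omega y_d>\gamma$.*

*Proof.* Let $\tilde y$ minimize $\int_\Omega(\frac12|\nabla y|^2-\bar u^+y)\,dx$ over $\{y\in H^1_0(\Omega):y\le\gamma\}$, and put $\tilde u=-\Delta\tilde y$. The Lewy–Stampacchia inequality and the comparison principle [22] give

$$0\le\tilde u\le\bar u^+,\qquad\bar y^+\le\tilde y\le\gamma\le y_d .$$

So $\tilde u\in\mathcal U_{ad}$ and $J(\tilde u)\le J(\bar u)$. By uniqueness, $\bar y=\tilde y\ge0$. Hence $K^-=\emptyset$ and (H) holds. □

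## 6. A counterexample.

We no longer assume (H). In this section $B_r$ denotes the open ball of radius $r$ centered at the origin.

**Theorem 6.1.** *Let $n\in\{2,3\}$, $\Omega=B_5$, $\nu>0$, $\gamma>0$ and $\kappa\ge0$. There exist $y_d\in C^\infty(\bar\Omega)$ and $h\in C_c^\infty(\Omega)$ with the following properties.*

1. *The solution $\bar u$, its state $\bar y$, and a pair $(\bar\varphi,\bar\mu)$ satisfying* (2.1)–(2.3) *are $C^\infty$ functions. They satisfy* (3.1) *near $K$, as well as* (5.2).
2. *We have $K^-=\emptyset$ and $y_d\ge\gamma$ on $K^+$, with strict inequality a.e. in $K^+$.*
3. *The quotient $(u^{th}-\bar u)/t$ has no weak limit in $L^2(\Omega)$ as $t\searrow0$.*

The active set will consist of a flat disk $\Sigma$ (a segment if $n=2$) and of small balls whose centers are dense in $\Sigma$. At some scales $t$, the constraint prevents the state from tilting across $\Sigma$. At other scales it does not. We first construct the building blocks.

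**Lemma 6.2.** *Let $Z\subset B_1$ be a compact set with connected complement, and let $O\supset Z$ be open. There is $q\in C^\infty(\mathbb R^n)$ such that $q\ge0$ and $\Delta q\ge0$ everywhere, $q=0$ near $Z$, and $q>0$, $\Delta q>0$ in $\bar B_1\setminus O$.*

*Proof.* Let $x\in\bar B_1\setminus O$. The union of $Z$ and a small closed ball around $x$ has connected complement. By the Runge–Walsh theorem [2, §2.6], every function harmonic near this union is a uniform limit on it of harmonic polynomials. So there is a harmonic polynomial $p$ with $p<0$ on $Z$, $p(x)>0$ and $\nabla p(x)\ne0$.

Take $\vartheta\in C^\infty(\mathbb R)$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta''>0$ on $(0,\infty)$. The functions $\vartheta(p)$ and $\Delta\vartheta(p)=\vartheta''(p)|\nabla p|^2$ are nonnegative, vanish near $Z$, and are positive near $x$. By compactness, a finite sum of such functions has the required properties. □

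*Proof of Theorem 6.1.* *Step 1. Explicit solutions.* Let $u_*$ be smooth and radial, positive in $B_4\setminus\bar B_1$ and zero elsewhere. We scale it so that its state satisfies $y_*=\gamma$ in $\bar B_1$. Then $y_*<\gamma$ elsewhere. Choose $\lambda\in C_c^\infty(\Omega)$ with $\lambda=1$ in $\bar B_4$ and $0\le\lambda<1$ elsewhere.

Suppose that $g\in C_c^\infty(B_3)$ and $0\le\mu\in C_c^\infty(B_1)$ satisfy

$$y:=y_*-g\le\gamma,\qquad u:=u_*+\Delta g\ge0,\qquad y=\gamma\ \text{ on }\operatorname{supp}\mu. \tag{6.1}$$

Then $y\ge0$, and (2.1)–(2.3) hold with

$$\varphi=-\nu u-\kappa\lambda,\qquad y_d=y+\mu+\Delta\varphi. \tag{6.2}$$

So $u$ is the optimal control for this target. Replacing $g$ by $g+tz$ changes the target by $-t(z+\nu\Delta^2z)$.

Let $\Sigma=\bar B_{1/2}\cap\{x_n=0\}$, and let $\ell(z)$ be the mean over $\Sigma$ of the trace of $\partial_nz$. There is a constant $L$ such that $|\ell(z)|\le L\|z\|_V$ for all $z\in V$. Fix $z_0\in C_c^\infty(B_1)$, odd in $x_n$, with $z_0=x_n$ near $\Sigma$. Thus $\ell(z_0)=1$. We set

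$$h=-(z_0+\nu\Delta^2z_0),\qquad\varepsilon=\frac1{8L}.$$

We also fix $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ in $B_2$.

*Step 2. The active set.* Let $\{a_k\}_{k\ge1}$ be dense in $\Sigma$. We construct closed balls $D_k$ centered at $a_k$, of radius at most $1/(4k)$, functions $z_k\in C_c^\infty(B_3)$, and open sets $O_k\subset B_1$ containing $\Sigma\cup D_1\cup\dots\cup D_k$, such that

$$\|z_k-z_0\|_V<\varepsilon,\qquad z_k=0\ \text{ on }D_1\cup\dots\cup D_k,\qquad z_k\ge0,\ \Delta z_k\ge0\ \text{ in }O_k. \tag{6.3}$$

Start with $\phi_0=z_0$. Suppose that $\phi_{k-1}\in C_c^\infty(B_1)$ is odd in $x_n$, vanishes near $D_1\cup\dots\cup D_{k-1}$, and satisfies $\|\phi_{k-1}-z_0\|_V<\varepsilon$. We have $\phi_{k-1}(a_k)=0$, and $\{a_k\}$ is polar. Theorem 2.3 gives a smooth $\omega$, vanishing near $a_k$, such that $\phi_k=\omega\phi_{k-1}$ satisfies $\|\phi_k-z_0\|_V<\varepsilon$. Replacing $\omega$ by its even part does not increase this norm, so we may assume that $\phi_k$ is odd.

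Choose $D_k\subset O_1\cap\dots\cap O_{k-1}$ disjoint from $\operatorname{supp}\phi_k$. All the compact sets to which we apply Lemma 6.2 meet each line parallel to the $x_n$-axis in a symmetric interval or not at all. Their complements are therefore connected. Apply the lemma to $D_1\cup\dots\cup D_k$ and the open set $\mathbb R^n\setminus\operatorname{supp}\phi_k$, and put

$$z_k=\phi_k+\delta\chi q .$$

For small $\delta>0$, the first two conditions in (6.3) hold. In $B_1\setminus\operatorname{supp}\phi_k$ we have $z_k\ge0$ and $\Delta z_k\ge0$. On $\Sigma\cap\operatorname{supp}\phi_k$ both are strictly positive, because $\phi_k$ and $\Delta\phi_k$ are odd. Hence $O_k$ exists. We take it within distance $1/k$ of $\Sigma\cup D_1\cup\dots\cup D_k$.

The set $Z=\Sigma\cup\bigcup_kD_k$ is compact, and $Z=\bigcap_kO_k$.

*Step 3. A compact family of targets.* Let $q_k$ be given by Lemma 6.2 for $Z$ and $O_k$. Let $\rho_k$ be smooth, positive in the interior of $D_k$ and zero elsewhere. After multiplying by small positive constants, we may assume that

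$$\|\chi q_k\|_{C^{k+4}}+\|\rho_k\|_{C^k}\le2^{-k},\qquad\sum_k|\Delta(\chi q_k)|\le\frac{u_*}2\ \text{ in }\bar B_3\setminus B_2 .$$

Let $X=[0,1]^{\mathbb N}\times[0,1]^{\mathbb N}$ with the product topology. For $(\alpha,\beta)\in X$, the smooth functions

$$g=\sum_k\alpha_k\chi q_k,\qquad\mu=\sum_k\beta_k\rho_k$$

satisfy (6.1). The target (6.2) depends continuously on $(\alpha,\beta)$ in $L^2(\Omega)$. Let $y_t$ be the optimal state for the target $y_d+th$, and define

$$d_t(\alpha,\beta)=\ell\Big(\frac{y-y_t}t\Big).$$

By (2.5), $d_t$ is continuous on $X$ for each $t>0$.

*Step 4. On a dense subset of $X$, $d_t\to0$.* Suppose that only finitely many $\alpha_k$ are nonzero and that all $\beta_k$ are positive. Such parameters are dense in $X$. Then $y=\gamma$ in a neighborhood of $Z$, and $\zeta_t=(y-y_t)/t$ is nonnegative there. By (2.4), $\zeta_t$ is bounded in $V$ and $\int\zeta_t\mu\,dx\le Ct$.

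Any weak limit $\zeta$ of $\zeta_t$ is thus nonnegative near $\Sigma$ and vanishes on every $D_k$. By continuity, it vanishes on $\Sigma$. Since $\zeta$ is $C^1$ on almost every line parallel to the $x_n$-axis, $\partial_n\zeta=0$ a.e. on $\Sigma$. Hence $d_t\to0$.

*Step 5. On a dense subset of $X$, $d_t\ge3/4$ for small $t$.* Suppose that, for some $k$, $\alpha_k>0$ and $\beta_j=0$ for all $j>k$. These parameters are also dense. The functions $\gamma-y$ and $u$ are positive on the compact set $\bar B_3\setminus O_k$. Together with (6.3), this shows that $(g+tz_k,\mu)$ satisfies (6.1) for small $t>0$.

Therefore $y-tz_k$ is the optimal state for the target $y_d-t(z_k+\nu\Delta^2z_k)$. Comparing it with $y_t$ by means of (2.4), we find for $e=y_t-(y-tz_k)$

$$\|e\|_V^2\le t\,b(z_k-z_0,e)\le t\varepsilon\|e\|_V .$$

It follows that $\|(y-y_t)/t-z_0\|_V\le2\varepsilon$, and so $d_t\ge1-2L\varepsilon=3/4$.

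*Step 6. Conclusion.* For every $j\ge1$, the three sets

$$\bigcup_{0<t<1/j}\{d_t<1/4\},\qquad\bigcup_{0<t<1/j}\{d_t>1/2\},\qquad\{\alpha_j\beta_j>0\}$$

are open and dense in the compact metrizable space $X$. By Baire's theorem, some $(\alpha,\beta)$ belongs to all of them. Take the corresponding target, with $(\bar u,\bar y,\bar\varphi,\bar\mu)=(u,y,\varphi,\mu)$.

Then $d_t$ has no limit as $t\searrow0$. Since $v\mapsto\ell(z_v)$ is a continuous linear form on $L^2(\Omega)$, assertion 3 follows.

All $\alpha_j$ and $\beta_j$ are positive. Hence $K=K^+=Z=\operatorname{supp}\bar\mu$, and $\bar u>0$ in $B_4\setminus Z$. For $\kappa>0$, the set $\{|\bar\varphi|=\kappa\}\setminus K$ is the sphere $\partial B_4$. With (6.2), this proves assertion 1.

Finally, all derivatives of $g$ vanish on $Z$, so (6.2) gives $y_d=\gamma+\bar\mu$ on $Z$. As $\bar\mu>0$ in the interior of every $D_k$, assertion 2 follows. □
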